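# Minimax estimation of the drift from discrete repeated observations of a diffusion with an unknown measurable diffusion coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe $N$ independent copies of a scalar diffusion at $n$ equidistant times in a fixed interval. The diffusion coefficient is unknown, and is only assumed to be measurable and bounded away from zero and infinity. We prove that the minimax squared risk for a $\beta$-Hölder drift is of exact order
$$N^{-2\beta/(2\beta+1)}+(Nn^2)^{-2\beta/(2\beta+5)}.$$
This holds on a compact interval when $n\ge C\log^2N$, and on the whole real line, for the risk weighted by the occupation measure, when $n\ge C\log^3N$. In particular, the regression rate is attainable if and only if $n$ is at least of order $N^{2/(2\beta+1)}$. The estimator adapts to $\beta$ without logarithmic loss. It rests on two estimating equations that are exact at every time step.

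AMS Subject Classification: 62G05, 62M05, 62C20

## 1 Introduction

Consider the equation
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0,\qquad t\in[0,T],\tag{1.1}$$
where $W$ is a Brownian motion, $T$ is fixed, and both coefficients are unknown. The data are the values $X^{(j)}_{k\Delta}$, $0\le k\le n$, $1\le j\le N$, of $N$ independent solutions, with $\Delta=T/n$. We ask how accurately $b$ can be estimated, as a function of both $N$ and $n$.

### 1.1 State of the art

Our starting point is the main result of Denis, Dion-Blanc & Martinez (2021, Theorems 4.5, 4.7 and 4.8). For an elliptic $\sigma\in C_b^2$, their spline estimator of a $\beta$-Hölder drift on a compact interval has squared risk $O((\log^2N/N)^{2\beta/(2\beta+1)})$. Their lower bound is $N^{-2\beta/(2\beta+1)}$. The upper bound requires $n\gtrsim N^2$, or $n\gtrsim N$ if $b$ is bounded. On the real line they prove consistency without a rate.

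For continuously observed paths, Comte & Genon-Catalot (2020) obtain projection estimators with a variance term free of logarithms. They allow non-compact supports, subject to a stability restriction on the dimension. Kernel methods are studied by Della Maestra & Hoffmann (2022), Marie & Rosier (2023) and Huang (2026). For discrete paths with Lipschitz coefficients, in any dimension, Zhao, Liu & Hoffmann (2025) analyse neural networks on a compact set. In the scalar Hölder case their bound is $N^{-2\beta/(2\beta+1)}\log^3N+\Delta$. The term $\Delta$ comes from treating a normalized increment as a noisy value of the drift. Expansions in $\Delta$, as in Kessler (1997), can reduce such a bias, but they use derivatives of $\sigma$.

More is known for one long stationary path. High-frequency data give the regression rate (Hoffmann, 1999). For a reflected diffusion observed at a fixed step, Gobet, Hoffmann & Reiß (2004) found the exponent $2\beta/(2\beta+5)$, using the spectral identification of Hansen, Scheinkman & Touzi (1998). Their theorems assume $(\sigma,b)\in H^{\beta+1}\times H^\beta$, and their Section 3.3.6 comments on relaxing this link. Chorowski (2018) estimates the volatility optimally at both high and low frequency. These spectral methods need an invariant law and an isolated eigenvalue, and (1.1) need have neither.

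### 1.2 Main contributions

Put
$$\varrho_\beta(N,\Delta)=N^{-2\beta/(2\beta+1)}+(\Delta^2/N)^{2\beta/(2\beta+5)}.$$
We show that $\varrho_\beta$ is the minimax rate as soon as $n$ exceeds a power of $\log N$. This strengthens the theorem of Denis et al. in four ways.

1. The logarithmic gap disappears, also for the adaptive estimator.
2. The sampling condition becomes $n\gtrsim N^{2/(2\beta+1)}$. This condition is necessary, and we find the exact rate below the threshold.
3. No regularity of $\sigma$ is needed, however large $\beta$ is. The lower bound uses smooth coefficients, so a merely measurable $\sigma$ costs nothing compared with $\sigma\in C^{\beta+1}$.
4. The same rate holds on the whole real line.

The estimator tests whether two functions attached to a candidate model give martingales along the observation grid. This is a nonparametric relative of the estimating equations of Kessler & Sørensen (1999). The main step is a local stability inequality for these equations. In its proof, the roughest term produced by $\sigma$ cancels.

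### 1.3 Outline of the paper

Section 2 sets the framework. Section 3 constructs the estimator and gives an oracle inequality. Section 4 contains the upper and lower bounds, and Section 5 states what remains open. All proofs are in the Appendix.

## 2 General framework

### 2.1 Assumptions

A change of time unit lets us take $T=1$. We take $x_0\in[0,1]$, write $a=\sigma^2/2$, and fix $0<\sigma_0<\sigma_1$ and $L>0$.

**Assumption 2.1.** *The function $\sigma$ is Borel with $\sigma_0\le\sigma\le\sigma_1$. The function $b$ is $L$-Lipschitz on $\mathbb R$, and $|b(0)|\le L$.*

Let $\Theta$ be the set of such pairs $(a,b)$. For each of them, (1.1) has a non-explosive weak solution, which is unique in law and strong Markov (Karatzas & Shreve, 1991, Sections 5.4–5.5).

Let $\beta\ge1$, $R>0$ and $l=\lceil\beta\rceil-1$. For an interval $A$, let $\Theta_\beta(A)$ consist of the pairs in $\Theta$ with $|b^{(l)}(x)-b^{(l)}(y)|\le R|x-y|^{\beta-l}$ on the interior of $A$.

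Constants $c,C>0$ may change from line to line. They depend only on $\sigma_0,\sigma_1,L$ and the degree $M$ of Section 2.4. In statements about $\Theta_\beta$ they may also depend on $\beta$ and $R$.

### 2.2 Notation for the generator and the transition density

Set
$$g(x)=\exp\int_0^x\frac ba,\qquad m=\frac ga,\qquad \mathcal Lv=av''+bv'=\frac{(gv')'}m .$$
On every fixed compact set, $g$ and $m$ are bounded above and below and $g$ is Lipschitz, uniformly over $\Theta$. We write $\langle\cdot,\cdot\rangle_m$ and $\|\cdot\|_m$ for the product and norm of $L^2(\mathbb R,m\,dx)$.

We use the following classical facts (Itô & McKean, 1965, Chapter 4). The transition operator $P_t$ has a continuous symmetric density $q_t(x,y)$ with respect to $m(y)dy$. On $L^2(m)$ it equals $e^{t\mathcal L}$, where $-\mathcal L$ is the nonnegative self-adjoint operator with form $\mathcal E(v)=\int gv'^2$. Its domain contains the compactly supported functions of $W^{2,\infty}$.

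Throughout, $I=[-1,2]$.

**Lemma 2.2.** *For $(a,b)\in\Theta$ and $x,y\in I$:*

*(i) $q_t(x,y)\le C(t\wedge1)^{-1/2}$ for all $t>0$;*

*(ii) $q_t(x,y)\ge c$ and $|\partial_yq_t(x,y)|\le C$ for $t\in[1/2,1]$;*

*(iii) $\mathbb E_x\exp(c\sup_{s\le t}|X_s-x|^2/t)\le2$ for $0<t\le1$.*

### 2.3 Measure of performance

On $[0,1]$ we use the norm $\|\cdot\|$ of $L^2([0,1])$. On the line we use the risk of Denis et al.,
$$\mathcal R(h,b)=\int_0^1\mathbb E\,(h-b)^2(X_t)\,dt=\int_{\mathbb R}(h-b)^2f,\qquad f(y)=m(y)\int_0^1q_t(x_0,y)\,dt .$$
By Lemma 2.2, $c\le f\le C$ on $[0,1]$, so the two losses are equivalent there.

### 2.4 Spaces of approximation

Fix an integer $M\ge1$. Let $\Pi_K$ be the orthogonal projection of $L^2([0,1])$ onto the functions that are polynomials of degree at most $M$ on each of $K$ equal cells. This space contains the splines of degree $M$ with the same knots. Put
$$\mathcal K=\{2^p:\ p\in\mathbb N,\ \log N\le2^p\le\sqrt N\},\qquad \operatorname{pen}(K)=\frac KN+\frac{K^5\Delta^2}N .$$
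Test functions $\theta\in H^1(I)$ are measured by $\|\theta\|_K^2=\int_I(\theta^2+K^{-2}\theta'^2)$. We also write $\|\rho\|_{\rm Lip}=\sup_I|\rho|+\operatorname{ess\,sup}_I|\rho'|$. The discrepancy of a signed measure $\nu$ on $I$ is
$$[\nu]=\sup_{N^{-1/2}\le s\le1}\ \sup_{|J|\le s}\frac{|\nu(J)|}{\varepsilon(s)},\qquad \varepsilon(s)=\sqrt{\frac{s(s+\Delta)\log N}N},$$
where $J$ runs over the subintervals of $I$.

## 3 Constrained estimation based on exact martingales

In this section $X_0$ may have any law on $[0,1]$, and the paths are observed at the multiples of an arbitrary $\Delta\in(0,1]$ lying in $[0,1]$. This generality is needed for the real line. We assume
$$\Delta\log^2N\le c_0\tag{3.1}$$
for a small constant $c_0\le1$.

### 3.1 Estimation strategy

If $N$ is below a large constant $N_0$, set $\widehat b=0$. If $\Delta<1/N$, subsample the paths to obtain a step in $[1/N,2/N]$. For $K\le\sqrt N$ this multiplies $\operatorname{pen}(K)$ by at most 5. We may therefore assume $N\ge N_0$ and $\Delta\ge1/N$.

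**Two weightings of the data.** Let $\mathcal T=\{k:1/2\le k\Delta\le1-\Delta\}$, so that $1/4\le\Delta|\mathcal T|\le1/2$. List the transitions $(X^{(j)}_{k\Delta},X^{(j)}_{(k+1)\Delta})$, $k\in\mathcal T$, path by path and in time order, as $(U_s,U'_s)_{s\ge1}$.

Cut $I$ into $\lceil3N^{3/4}\Delta^{-1/2}\rceil$ bins of equal length $\eta$. By Lemma 2.2 there is a constant $c_1>0$ with $q_t(x,y)m(y)\ge4c_1$ for $t\in[1/2,1]$ and $x,y\in I$. Put $n_*=\lfloor c_1N\eta/(2\Delta)\rfloor$ and
$$\omega^0_s=\frac\Delta N\mathbf 1_{\{U_s\in I\}},\qquad \omega_s^1=\frac\eta{n_*}\mathbf 1_{\{U_s\in I\text{ is one of the first }n_*\text{ points in its bin}\}},\qquad \mu_j=\sum_s\omega_s^j\delta_{U_s}.$$
Both weights are at most $C\Delta/N$. The measure $\mu_0$ is an empirical occupation measure, while $\mu_1$ imitates Lebesgue measure.

**Two estimating functions.** Given a candidate $(\bar a,\bar b)\in\Theta$, define $\bar g,\bar m$ as in Section 2.2, and let $\bar F(x)=\int_0^x\bar m$. Fix a smooth $\chi$ with $\mathbf 1_{[-2,3]}\le\chi\le\mathbf 1_{[-3,4]}$, and put
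$$D_0(x)=\chi(x)\int_0^x\frac1{\bar g},\qquad D_1(x)=\chi(x)\int_0^x\frac{\bar F}{\bar g}.$$
On $[-2,3]$ the generator of the candidate maps $D_i$ to the constant $i$. So, if the candidate is correct, $D_i(X_t)-it$ is a martingale until $X$ leaves $[-2,3]$. For $i,j\in\{0,1\}$ set
$$Z_{ij}(\theta)=\sum_s\omega^j_s\,\theta(U_s)\Big(\frac{D_i(U_s')-D_i(U_s)}\Delta-i\Big).$$

Let $\kappa$ be a large constant. A candidate is *accepted* if
$$\sup_{\|\theta\|_K\le1}|Z_{ij}(\theta)|<\kappa\sqrt{K/N}\quad\text{for all }i,j\in\{0,1\},\ K\in\mathcal K,\tag{3.2}$$
$$\inf_{\|\rho\|_{\rm Lip}\le\kappa}\big[\,dx/\bar a-\rho\,\mu_0\,\big]<\kappa.\tag{3.3}$$
Condition (3.3) makes $1/\bar a$ reproduce the fine structure of the observed occupation measure. It takes the place of a smoothness assumption on $\sigma$.

**Selection.** Following the principle of taking the most regular function compatible with a family of multiscale tests (see Nemirovski, 2000), define
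$$\Gamma(\bar b)=\min_{K\in\mathcal K}\big\{\|\bar b-\Pi_K\bar b\|^2+\operatorname{pen}(K)\big\}.$$
Fix a sequence that is dense in $\Theta$ for the pseudodistance of $L^1([-3,4])\times C([-3,4])$. Among its accepted terms, take the first one whose value of $\Gamma$ is at most twice the infimum over these terms. Its drift is $\widehat b$. If no term is accepted, set $\widehat b=0$.

### 3.2 Oracle inequality

**Proposition 3.1.** *The constants $c_0,N_0,\kappa$ can be chosen so that the following holds for every $(a,b)\in\Theta$. With probability at least $1-C/N$, the true pair is accepted, and every accepted pair satisfies, for all $K\in\mathcal K$,*
$$\|\bar b-b\|^2\le C\big(\|b-\Pi_Kb\|^2+\|\bar b-\Pi_K\bar b\|^2+\operatorname{pen}(K)\big).$$

**Theorem 3.2.** *Under Assumption 2.1 and (3.1), for all $N\ge2$,*
$$\mathbb E\|\widehat b-b\|^2\le C\min_{K=2^p\le\sqrt N}\Big\{\|b-\Pi_Kb\|^2+\frac KN+\frac{K^5\Delta^2}N\Big\}+C\,\frac{\log N}N .$$

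There is no discretization bias. The step enters only through the variance, and it matters only at resolutions $1/K$ finer than $\sqrt\Delta$.

## 4 Optimal rates of convergence

We return to $X_0=x_0$ and $\Delta=1/n$, with $N\ge2$. The constants $C_0$ and the estimators below do not depend on $\beta$ or $R$.

### 4.1 Upper bounds

**Theorem 4.1.** *If $n\ge C_0\log^2N$, then for all $\beta\in[1,M+1]$ and $R>0$,*
$$\sup_{\Theta_\beta([0,1])}\mathbb E\|\widehat b-b\|^2\le C\varrho_\beta(N,\Delta).$$

On the line, we apply the same procedure in short windows, using the paths that reach each window.

**Theorem 4.2.** *If $n\ge C_0\log^3N$, there is an estimator $\widehat b_{\mathbb R}$ such that, for all $\beta\in[1,M+1]$ and $R>0$,*
$$\sup_{\Theta_\beta(\mathbb R)}\mathbb E\,\mathcal R(\widehat b_{\mathbb R},b)\le C\varrho_\beta(N,\Delta).$$

The drift may be unbounded and the diffusion may be transient.

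### 4.2 Lower bound

**Theorem 4.3.** *For all $\beta\ge1$, $R>0$, $n\ge1$ and every estimator $\widetilde b$,*
$$\sup_{\Theta_\beta(\mathbb R)}\mathbb E\|\widetilde b-b\|^2\ge c\,\varrho_\beta(N,\Delta).$$
*The bound still holds if $\sigma$ is restricted to a suitable fixed ball of $C_b^{\beta+1}\subset C_b^2$.*

The first term of this bound is due to Denis et al. (2021). For the second we perturb the scale function while keeping the speed measure fixed, as Gobet et al. (2004) do at a fixed step.

We have $\Theta_\beta(\mathbb R)\subset\Theta_\beta([0,1])$ and $\mathcal R(h,b)\ge c\|h-b\|^2$. Theorems 4.1 and 4.2 are therefore sharp up to constants. Comparing the two terms of $\varrho_\beta$ gives the sampling threshold.

**Corollary 4.4.** *Let $N\to\infty$ and $n=n_N$. On $[0,1]$ as well as on $\mathbb R$, the minimax risk is $O(N^{-2\beta/(2\beta+1)})$ if and only if $\liminf n_NN^{-2/(2\beta+1)}>0$.*

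For example, when $\beta=2$, one needs $N^{2/5}$ observations per path, and this number suffices.

## 5 Conclusion

We have determined the minimax rate jointly in the number of paths and the number of observations per path, with no regularity of the diffusion coefficient. Three limitations remain.

- Our upper bounds do not cover $n$ below the stated powers of $\log N$, and in particular bounded $n$. The lower bound does.
- Unlike the ridge estimator, our procedure uses the bounds $\sigma_0,\sigma_1,L$, and we give no efficient algorithm for it.
- Ellipticity is used throughout, so we obtain no rate for the degenerate models in the consistency theorem of Denis et al.

## References

Aronson, D. G. (1967). Bounds for the fundamental solution of a parabolic equation. *Bull. Amer. Math. Soc.* **73**, 890–896.

Cheeger, J., Gromov, M. & Taylor, M. (1982). Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. *J. Differential Geom.* **17**, 15–53.

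Chorowski, J. (2018). Nonparametric volatility estimation in scalar diffusions: optimality across observation frequencies. *Bernoulli* **24**, 2934–2990.

Comte, F. & Genon-Catalot, V. (2020). Nonparametric drift estimation for i.i.d. paths of stochastic differential equations. *Ann. Statist.* **48**, 3336–3365.

Davies, E. B. (1997). Non-Gaussian aspects of heat kernel behaviour. *J. London Math. Soc.* **55**, 105–125.

Della Maestra, L. & Hoffmann, M. (2022). Nonparametric estimation for interacting particle systems: McKean–Vlasov models. *Probab. Theory Related Fields* **182**, 551–613.

Denis, C., Dion-Blanc, C. & Martinez, M. (2021). A ridge estimator of the drift from discrete repeated observations of the solution of a stochastic differential equation. *Bernoulli* **27**, 2675–2713. Theorem numbers refer to the version of December 2020.

Gobet, E., Hoffmann, M. & Reiß, M. (2004). Nonparametric estimation of scalar diffusions based on low frequency data. *Ann. Statist.* **32**, 2223–2253.

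Hansen, L. P., Scheinkman, J. A. & Touzi, N. (1998). Spectral methods for identifying scalar diffusions. *J. Econometrics* **86**, 1–32.

Hoffmann, M. (1999). Adaptive estimation in diffusion processes. *Stochastic Process. Appl.* **79**, 135–163.

Huang, Y. (2026). Nonparametric drift estimation for multidimensional stochastic differential equations under censoring. arXiv:2607.24088.

Itô, K. & McKean, H. P. (1965). *Diffusion Processes and Their Sample Paths*. Springer.

Karatzas, I. & Shreve, S. E. (1991). *Brownian Motion and Stochastic Calculus*. Springer.

Kessler, M. (1997). Estimation of an ergodic diffusion from discrete observations. *Scand. J. Statist.* **24**, 211–229.

Kessler, M. & Sørensen, M. (1999). Estimating equations based on eigenfunctions for a discretely observed diffusion process. *Bernoulli* **5**, 299–314.

Marie, N. & Rosier, A. (2023). Nadaraya–Watson estimator for i.i.d. paths of diffusion processes. *Scand. J. Statist.* **50**, 589–637.

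Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lecture Notes in Math.* **1738**. Springer.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22**, 1679–1706.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Zhao, Y., Liu, Y. & Hoffmann, M. (2025). Drift estimation for diffusion processes using neural networks based on discretely observed independent paths. arXiv:2511.11161.

# Appendix

## A Technical results

**Lemma A.1.** *Let $\mathcal H_1,\dots,\mathcal H_d$ be separable Hilbert spaces and $\mathcal H_0=\{0\}$. Let $l_s\in\{0,\dots,d\}$ be predictable for a filtration $(\mathcal G_s)$. Let $\xi_s\in\mathcal H_{l_s}$ be finitely many martingale differences with $\mathbb E[e^{\|\xi_s\|^2/\tau^2}\mid\mathcal G_{s-1}]\le2$. Put $Y_l=\sum_{s:l_s=l}\xi_s$, and let $E$ be the event that each index $l\ge1$ occurs at most $v$ times. Then, for an absolute constant $C$ and all $x>0$,*
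$$\mathbb P\Big(E\cap\Big\{\sum_l\|Y_l\|^2>Cv\tau^2(d+x)\Big\}\Big)\le e^{-x}.$$

*Proof.* We use the hyperbolic cosine argument of Pinelis (1994), followed by the usual Gaussian mixture. The second derivative of $t\mapsto\cosh\|y+t\xi\|$ is at most $\|\xi\|^2e^{t\|\xi\|}\cosh\|y\|$ for $t\ge0$. For predictable $y$ and real $\lambda$, Taylor's formula therefore gives
$$\frac{\mathbb E[\cosh(\lambda\|y+\xi_s\|)\mid\mathcal G_{s-1}]}{\cosh(\lambda\|y\|)}\le\mathbb E\big[e^{|\lambda|\|\xi_s\|}-|\lambda|\|\xi_s\|\ \big|\ \mathcal G_{s-1}\big]\le e^{A\lambda^2\tau^2},$$
with $A$ absolute. Only one predictable coordinate moves at each step. Hence
$$\mathbb E\Big[\mathbf 1_E\prod_l\cosh(\lambda_l\|Y_l\|)\Big]\le\exp\Big(Av\tau^2\sum_l\lambda_l^2\Big).$$
Integrate over independent $\lambda_l\sim\mathcal N(0,1/(4Av\tau^2))$. This gives $\mathbb E[\mathbf 1_E\exp(\sum_l\|Y_l\|^2/(8Av\tau^2))]\le2^{d/2}$, and Markov's inequality concludes. □

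**Lemma A.2.** *We have $[\rho\nu]\le\|\rho\|_{\rm Lip}[\nu]$. Moreover, if $1/N\le\Delta\le1/\log N\le1$, $K\in\mathcal K$, and $|r|+\sqrt\Delta\,|r'|\le1$ on $I$, then*
$$\Big|\int_I\theta r\,d\nu\Big|\le C[\nu]\sqrt{K/N}\,\|\theta\|_K .$$

*Proof.* Let $h$ be absolutely continuous on an interval $J$. Expanding $h$ around a point where $|h|$ is at most its mean gives
$$\Big|\int_Jh\,d\nu\Big|\le\Big(\frac1{|J|}\int_J|h|+\int_J|h'|\Big)\sup_{J'\subset J}|\nu(J')|.$$
This proves the first claim.

For the second, take $s=K^{-1}\wedge\sqrt\Delta\ge N^{-1/2}$ and $h=\theta r$. Sum the inequality over a partition of $I$ into intervals with lengths in $[s/2,s]$. The result is at most $C[\nu]\varepsilon(s)s^{-1}\|\theta\|_K$. Finally, $\varepsilon(s)^2s^{-2}\le(2+\Delta K)\log N/N\le3K/N$. □

**Lemma A.3.** *There are absolute constants $\epsilon_0,C>0$ with the following property. Let $g$ and $\tilde g$ be smooth, equal to $1/2$ outside a compact set, and within $\epsilon_0$ of $1/2$ in $C^1$ norm. Suppose that $1/\tilde g-1/g=\varsigma'$ with $\varsigma\in C_c^\infty$. Start the diffusions with generators $(\tilde gv')'$ and $(gv')'$ from the same point, at distance at least $d$ from the support of $\varsigma$. Then the Kullback–Leibler divergence between the two laws of $(X_1,\dots,X_n)$ is at most $C(\sqrt n+1/d)\int\varsigma^2$.*

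*Proof.* Let $\gamma_v$ be the $\mathcal N(0,v)$ density, and let $q,\tilde q$ be the two heat kernels. For $1/4\le g\le1$, the bounds of Aronson (1967) and their extension to time derivatives (Davies, 1997) give an absolute $A\ge1$ such that
$$q_t(x,y)\ge A^{-1}\gamma_{t/A}(x-y),\qquad|\partial_t^kq_t(x,y)|\le At^{-k}\gamma_{At}(x-y)\qquad(t>0,\ k\le2).\tag{A.1}$$

*Step 1: sharper constants.* We claim that, for small $\epsilon_0$,
$$|\partial_t^kq_t(x,y)|\le Ct^{-k}\gamma_{5t/4}(x-y)\quad(t\le1,\ k\le2),\qquad q_1(x,y)\ge c\gamma_{3/4}(x-y).\tag{A.2}$$

For the upper bound, put $u=t/(8A)$ and write $\partial_t^kq_t(x,y)=\mathbb E_x[\partial_u^kq_u(X_{t-u},y)]$, where the derivative acts on the time index of $q$ only. For every real $\lambda$,
$$\gamma_{t/8}(z)\le Ct^{-1/2}e^{\lambda z+\lambda^2t/16},\qquad \mathbb E_xe^{\lambda(X_{t-u}-x)}\le Ce^{9\lambda^2t/16}.$$
The second inequality holds because the drift $g'$ is small and $2g$ is close to 1. Combine these with (A.1) and optimize over $\lambda$.

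For the lower bound, (A.1) gives $q_1(x,y)\ge c\,\mathbb P_x(|X_{9/10}-y|\le1)$. With $\Lambda(z)=\int_x^z(2g)^{-1/2}$, the process $\Lambda(X)$ is a Brownian motion with bounded drift. By Girsanov's theorem and Hölder's inequality, the last probability is at least
$$c\,\mathbb P(|W_{9/10}-\Lambda(y)|\le1/2)^{11/10}\ge c\,e^{-11\Lambda(y)^2/18}\ge c\,e^{-2(x-y)^2/3}.$$
This proves (A.2).

Let $G_t(x,z)=g(z)\partial_zq_t(x,z)$. Then $\partial_zG_t=\partial_tq_t$, and $G_t(x,\cdot)$ vanishes at $\pm\infty$. Integrating (A.2) over the half-line that starts at $z$ and points away from $x$ gives
$$|\partial_t^kG_t(x,z)|\le Ct^{-k-1/2}\gamma_{5t/4}(x-z)\qquad(t\le1,\ k\le1).\tag{A.3}$$
The same bounds hold for $\tilde q$ and $\tilde G$.

*Step 2: one transition.* Write a dot for the time derivative. Duhamel's formula and an integration by parts in $z$ give
$$\begin{aligned}(\tilde q_1-q_1)(x,y)&=\int_0^1\!\!\int\varsigma'(z)\tilde G_s(x,z)G_{1-s}(y,z)\,dz\,ds\\&=-\lim_{\delta\to0}\int_\delta^{1-\delta}\!\!\int\varsigma(z)\big[\dot{\tilde q}_s(x,z)G_{1-s}(y,z)+\tilde G_s(x,z)\dot q_{1-s}(y,z)\big]dz\,ds.\end{aligned}$$
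For $s\ge1/2$, bound the first product directly by (A.2) and (A.3). For $s\le1/2$, first use
$$\int_\delta^{1/2}\dot{\tilde q}_sG_{1-s}\,ds=\tilde q_{1/2}G_{1/2}-\tilde q_\delta G_{1-\delta}+\int_\delta^{1/2}\tilde q_s\dot G_{1-s}\,ds.$$
Treat the second product symmetrically. Each resulting product of Gaussian densities equals $\gamma_{5/4}(y-x)$ times a Brownian bridge density. Thus
$$|\tilde q_1-q_1|(x,y)\le C\gamma_{5/4}(y-x)\int_{[0,1]}\mathbb E|\varsigma(x+s(y-x)+B_s)|\,\nu(ds),$$
where $B_s\sim\mathcal N(0,\frac54s(1-s))$ and $\nu=\delta_0+\delta_{1/2}+\delta_1+(s(1-s))^{-1/2}ds$ is a finite measure.

The function $\gamma_{5/4}^2/\gamma_{3/4}$ is a multiple of a centred Gaussian density. By Cauchy–Schwarz,
$$V(x):=\int\frac{(\tilde q_1-q_1)^2}{q_1}(x,y)\,dy\le C\int\mathbb E\,\varsigma^2(x+B'_s)\,\nu(ds),$$
where the $B_s'$ are centred Gaussian variables, possibly degenerate, whose laws do not depend on $x$.

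*Step 3: summation.* By the chain rule, the divergence is at most $\sum_{k<n}\tilde{\mathbb E}V(X_k)$. We have $\int V\le C\int\varsigma^2$, and for $k\ge1$ the density of $X_k$ is at most $Ck^{-1/2}$. These terms contribute at most $C\sqrt n\int\varsigma^2$. For $k=0$, use that every centred Gaussian density is at most $1/d$ outside $(-d,d)$. □

## B Proof of Section 2

**Proof of Lemma 2.2.** Gronwall's lemma gives $\sup_{s\le t}|X_s-x|\le C(t+\sup_{s\le t}|\int_0^s\sigma(X)\,dW|)$. The exponential martingale inequality then yields (iii).

For $t\le1$, the Sobolev inequality on $[x,x+\sqrt t]$ reads
$$v(x)^2\le C\big(t^{-1/2}\|v\|_m^2+t^{1/2}\mathcal E(v)\big).$$
Apply it to $v=P_th$, for which $\mathcal E(v)\le\|h\|_m^2/t$. By duality, $q_{2t}(x,x)=\|q_t(x,\cdot)\|_m^2\le Ct^{-1/2}$. This quantity is nonincreasing in $t$, and $q_t(x,y)^2\le q_t(x,x)q_t(y,y)$. This proves (i).

The spectral theorem now gives $\mathcal E(q_t(x,\cdot))\le Ct^{-3/2}$ for $t\le1$, and $\|\mathcal Lq_t(x,\cdot)\|_m\le C$ for $t\in[1/2,1]$. For these last values of $t$, the function $g\,\partial_yq_t(x,\cdot)$ is thus bounded in $H^1(I)$. This gives the derivative bound in (ii).

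By (iii), $\mathbb P_x(|X_t-x|\le C\sqrt t)\ge1/2$. Cauchy–Schwarz then gives $q_{2t}(x,x)\ge ct^{-1/2}$ for small $t$. The energy bound gives $|q_t(x,y)-q_t(x,x)|\le C|x-y|^{1/2}t^{-3/4}$. Hence $q_t(x,y)\ge ct^{-1/2}$ when $t\le c$ and $|x-y|\le c\sqrt t$. A bounded number of Chapman–Kolmogorov steps inside $I$ completes (ii). □

## C Proofs of Section 3

**Proof of Proposition 3.1.** The objects $\mathcal L,P_t,g,m$ always refer to the true pair. By (3.1), we can choose $c_0$ so that the two exponentials $e^{-c/\Delta}$ and $e^{-1/(\sigma_1\sqrt\Delta)}$ appearing below are at most $1/N$.

*Step 1: the design.* The measure $\mu=\mathbb E\mu_0$ has density $um$ on $I$, where $u=\Delta\sum_{k\in\mathcal T}\mathbb E\,q_{k\Delta}(X_0,\cdot)$. By Lemma 2.2, $c_1\le um\le C$ and $\|u\|_{\rm Lip}\le C$.

For an interval $J\subset I$, let $Y=\Delta\sum_{k\in\mathcal T}\mathbf 1_J(X_{k\Delta})$. Lemma 2.2(i) gives
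$$\sup_{x\in I}\ \Delta\sum_{0\le k\le1/\Delta}\mathbb P_x(X_{k\Delta}\in J)\le C(|J|+\Delta).$$
Ordering the time indices and using the Markov property, we get $\mathbb EY^p\le p!\,C|J|\,(C(|J|+\Delta))^{p-1}$. By Bernstein's inequality, with probability at least $1-2N^{-4}$,
$$|\mu_0(J)-\mu(J)|\le C\varepsilon(|J|)+C\varepsilon(|J|)^2/|J|.$$
Let $\Omega_0$ be the event that this holds for every union of consecutive bins. There are at most $CN^{5/2}$ such unions, so $\mathbb P(\Omega_0^c)\le C/N$.

For $s\ge\eta$ we have $\varepsilon(s)^2/s^2\le CN^{-1/4}\log N$, which is small for $N\ge N_0$. On $\Omega_0$, every bin therefore has $\mu_0$-mass at least $c_1\eta/2$. It thus contains at least $n_*$ points, and its $\mu_1$-mass is exactly $\eta$.

For $s\ge N^{-1/2}$ we have $\eta\le s\wedge\varepsilon(s)$. Approximating intervals from inside and outside by unions of bins, we obtain on $\Omega_0$
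$$[\mu_0-\mu]\le C,\qquad[\mu_1-dx]\le2,\qquad\mu_0(J)\le C|J|\ \text{ if }|J|\ge N^{-1/2}.\tag{C.1}$$
Finally, $dx/a=\rho\mu$ with $\rho=1/(ug)$. By Lemma A.2,
$$\|\rho\|_{\rm Lip}\le C,\qquad[dx/a-\rho\mu_0]\le C.\tag{C.2}$$

*Step 2: the noise, uniformly over candidates.* For $D\in H^2(\mathbb R)$, define
$$\Xi_j(\theta,D)=\Delta^{-1}\sum_s\omega_s^j\,\theta(U_s)\big(D(U_s')-P_\Delta D(U_s)\big).$$
Let $\mathcal G_{s-1}$ be generated by $U_s$ and the first $s-1$ transitions. The weights are predictable, and $U_s'$ has conditional law $P_\Delta(U_s,\cdot)$.

Fix $K\in\mathcal K$ and cut $I$ into $3K$ cells $J_l$ of length $1/K$. Give $H^1(J_l)$ the squared norm $\int_{J_l}(\theta^2+K^{-2}\theta'^2)$. Point evaluations then have norm at most $\sqrt{2K}$. Let $\mathcal H_l$ be the space of Hilbert–Schmidt bilinear forms on $H^1(J_l)\times H^2(\mathbb R)$.

The $s$-th term of $\Xi_j$ is a martingale difference of rank one in the space attached to the cell of $U_s$. Since $\|D'\|_\infty\le C\|D\|_{H^2}$, its norm is at most
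$$C\sqrt K\,N^{-1}\big(|U_s'-U_s|+\mathbb E[|U_s'-U_s|\mid\mathcal G_{s-1}]\big).$$
By Lemma 2.2(iii) and (C.1), Lemma A.1 applies with $\tau^2=CK\Delta/N^2$, $v=CN/(K\Delta)$ and $E\supset\Omega_0$. Take $x=2\log N\le2K$, a union bound over $K$ and $j$, and Cauchy–Schwarz over the cells. We get an event $\Omega\subset\Omega_0$ of probability at least $1-C/N$ on which
$$|\Xi_j(\theta,D)|\le C\sqrt{K/N}\,\|\theta\|_K\|D\|_{H^2}\quad\text{for all }\theta,\ D,\ j\text{ and }K\in\mathcal K.\tag{C.3}$$
From now on we work on $\Omega$, and the argument is deterministic.

For any candidate, $D_0$ and $D_1$ are supported in $[-3,4]$ and bounded in $W^{2,\infty}$. Put
$$Q=\frac1\Delta\int_0^\Delta P_t\,dt,\qquad w_i=\mathcal LD_i-i\chi,\qquad r_i=Qw_i .$$
The functions $w_i$ and $r_i$ are bounded by $C$, both in supremum norm and in $L^2(m)$. Dynkin's formula gives
$$(P_\Delta D_i-D_i)/\Delta-i=r_i-i(1-Q\chi).$$
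On $I$, Lemma 2.2(iii) gives $0\le1-Q\chi\le Q\mathbf 1_{[-2,3]^c}\le2e^{-c/\Delta}\le2/N$. Also $\mu_j(I)\le3$ and $\|\theta\|_\infty\le\sqrt{2K}\|\theta\|_K$. So (C.3) implies
$$\Big|Z_{ij}(\theta)-\int\theta r_i\,d\mu_j\Big|\le C\sqrt{K/N}\,\|\theta\|_K.\tag{C.4}$$

For the true pair, $w_i=0$ a.e. on $[-2,3]$, so $|r_i|\le C/N$ on $I$. None of the constants so far depends on $\kappa$. By (C.2) and (C.4), we can therefore fix $\kappa$ so that the true pair is accepted.

*Step 3: changing the integrating measure.* Let $(\bar a,\bar b)$ be any accepted pair. Since $\mathcal Lr_i=(P_\Delta w_i-w_i)/\Delta$, we have $|(gr_i')'|\le C/\Delta$ on $I$. Since $|r_i|\le C$, every subinterval of length $\sqrt\Delta$ contains a point where $|r_i'|\le C/\sqrt\Delta$. Hence $|r_i'|\le C/\sqrt\Delta$ on all of $I$.

By (C.1), (C.2) and (3.3), each of the measures $dx$, $dx/a$ and $dx/\bar a$ can be written as $\rho\mu_j+\nu'$ with $\|\rho\|_{\rm Lip}+[\nu']\le C$. Bound the first part by (3.2) and (C.4), applied to $\rho\theta$. Bound the second by Lemma A.2. This gives
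$$\Big|\int_I\theta r_i\,d\nu\Big|\le C\sqrt{K/N}\,\|\theta\|_K\qquad\text{for }\nu\in\{dx,\ dx/a,\ dx/\bar a\}.\tag{C.5}$$

*Step 4: local inversion of $Q$.* Let $\phi\in W^{2,\infty}(\mathbb R)$ be supported in $[0,1]$. Suppose that
$$\phi''=\alpha_0+\alpha_1/\bar a,\qquad\|\phi\|_K+K^{-1}\|\phi'\|_K+K^{-2}(\|\alpha_0\|_K+\|\alpha_1\|_K)\le B.\tag{C.6}$$
We claim that
$$|\langle\phi,w_i\rangle_m|\le CB(1+\Delta K^2)\sqrt{K/N}\le CB\sqrt{\operatorname{pen}(K)}.\tag{C.7}$$

Put $H=-\Delta\mathcal L$ and $\varphi(\lambda)=\lambda/(e^\lambda-1)$. Then $Q=(1-e^{-H})/H$, so $Q(H+\varphi(H))\phi=\phi$. By self-adjointness,
$$\langle\phi,w_i\rangle_m=-\Delta\langle\mathcal L\phi,r_i\rangle_m+\langle\varphi(H)\phi,r_i\rangle_m.$$
For the first term, write $m\mathcal L\phi=g\alpha_0+g\alpha_1/\bar a+gb\phi'/a$. Since $g$ and $b$ are Lipschitz on $I$, the three cases of (C.5) bound this term by $CB\Delta K^2\sqrt{K/N}$.

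For the second term, let $\tilde\phi=\varphi(H)\phi$. As $0\le\varphi\le1$, the operator $\varphi(H)$ contracts both $\|\cdot\|_m$ and $\mathcal E$. Thus $\|g\tilde\phi\|_K\le CB$. By (C.5) with $\nu=dx/a$, the integral over $I$ is at most $CB\sqrt{K/N}$.

Outside $I$ we use the finite propagation method of Cheeger, Gromov & Taylor (1982). The even function $z\mapsto\varphi(z^2)$ is holomorphic for $|\operatorname{Im}z|<\sqrt\pi$ and decays rapidly in the strip $|\operatorname{Im}z|\le1$. By Fourier inversion,
$$\tilde\phi=\int_{\mathbb R}k(t)\cos(t\sqrt H)\phi\,dt,\qquad|k(t)|\le Ce^{-|t|}.$$
The function $v=\cos(t\sqrt{-\mathcal L})\phi$ solves $mv_{tt}=(gv_x)_x$. Since $g/m\le\sigma_1^2$, the energy $\int_{1+\sigma_1t}^\infty(mv_t^2+gv_x^2)\,dx$ is nonincreasing for $t\ge0$, and it is zero at $t=0$. The same holds to the left of $-\sigma_1t$. Hence $v(t)$ is supported within distance $\sigma_1|t|$ of $[0,1]$, and
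$$\|\mathbf 1_{I^c}\tilde\phi\|_m\le Ce^{-1/(\sigma_1\sqrt\Delta)}\|\phi\|_m\le CB/N .$$
Together with $\|r_i\|_m\le C$, this proves (C.7).

*Step 5: recovering the drift.* Direct differentiation gives, a.e. on $[0,1]$,
$$w_0=\frac{b-\bar b\,a/\bar a}{\bar g},\qquad w_1=\frac a{\bar a}-1+\bar Fw_0 .$$
Let $p=\Pi_K\bar b$. On each cell of $[0,1]$, with left endpoint $x_J$, define
$$\zeta(x)=\bar g(x)-p(x)\bar F(x)-\int_{x_J}^x(\bar b-p)\bar m .$$
Then
$$\zeta w_0+pw_1=b-\bar b+e,\qquad e=(p-\bar b)\Big(\frac a{\bar a}-1\Big)-w_0\int_{x_J}^x(\bar b-p)\bar m,\tag{C.8}$$
and $\|e\|\le C\|\bar b-p\|$.

Since $\bar g'=\bar b\bar m$, the terms containing the rough function $\bar m$ cancel in $\zeta'$. On each cell,
$$\zeta'=-p'\bar F,\qquad\zeta''=-p''\bar F-p'\bar g/\bar a .$$
Equivalence of norms on polynomials gives $|p^{(k)}|\le CK^k$ for $k\le3$. Hence $|\zeta^{(k)}|\le CK^k$ for $k\le2$.

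Fix a nonzero $\Phi\in C_c^\infty((0,1))$ with $\Phi\ge0$. Put $\pi=\Pi_K(b-\bar b)$, and let $\psi(x)=\Phi(Kx-\lfloor Kx\rfloor)\pi(x)$ on $[0,1]$, extended by zero. Equivalence of norms also gives
$$\langle\psi,\pi\rangle_m\ge c\|\pi\|^2,\qquad\|\psi^{(k)}\|\le CK^k\|\pi\|\quad(k\le3).$$
The function $\psi$ vanishes near the knots. Both $\zeta\psi$ and $p\psi$ therefore satisfy (C.6) with $B=C\|\pi\|$. For $p\psi$, take $\alpha_1=0$. For $\zeta\psi$, take
$$\alpha_0=\zeta\psi''+2\zeta'\psi'-p''\bar F\psi,\qquad\alpha_1=-p'\bar g\psi .$$
Multiply (C.8) by $\psi m$, integrate, and apply (C.7). This yields
$$c\|\pi\|^2\le C\|\pi\|\big(\|b-\bar b-\pi\|+\|\bar b-p\|+\sqrt{\operatorname{pen}(K)}\big).$$
Since $\|b-\bar b-\pi\|\le\|b-\Pi_Kb\|+\|\bar b-\Pi_K\bar b\|$, the proposition follows. □

**Proof of Theorem 3.2.** We always have $\|\widehat b-b\|\le4L$. This settles the case $N<N_0$, and shows that $\Omega^c$ contributes at most $C/N$.

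For fixed data, $\Gamma$ and the left sides of (3.2) and (3.3) are continuous in the candidate. The accepted set is therefore open. On $\Omega$ it contains the true pair, so $\widehat b$ comes from an accepted pair and $\Gamma(\widehat b)\le2\Gamma(b)$.

Apply Proposition 3.1 with the larger of the two values of $K$ that attain $\Gamma(b)$ and $\Gamma(\widehat b)$. The dyadic spaces are nested, so
$$\|\widehat b-b\|^2\le C(\Gamma(b)+\Gamma(\widehat b))\le C\Gamma(b).$$
Finally, a dyadic $K<\log N$ can be replaced by $\min\mathcal K\le2\log N$. This does not increase the bias, and by (3.1) the resulting penalty is at most $C\log N/N$. □

## D Proofs of Section 4

**Proof of Theorem 4.1.** Taylor's formula gives $\|b-\Pi_Kb\|\le CK^{-\beta}$. Apply Theorem 3.2 with the largest dyadic $K$ not exceeding
$$N^{1/(2\beta+1)}\wedge(N/\Delta^2)^{1/(2\beta+5)}.$$
Then $\operatorname{pen}(K)\le2K^{-2\beta}\le C\varrho_\beta(N,\Delta)$, and $\log N/N\le C\varrho_\beta(N,\Delta)$. This proof is valid in the general setting of Section 3. □

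**Proof of Theorem 4.2.** Translate so that $x_0=0$, which replaces $L$ by $2L$. By symmetry it suffices to treat the positive half-line.

Let $i_N=\lceil A\sqrt{\log N}\rceil$, and set $\widehat b_{\mathbb R}=0$ beyond $i_N$. For a large constant $A$, Lemma 2.2(iii) and the linear growth of $b$ show that this region contributes at most $C/N$.

*Step 1: local estimators.* For $i\le i_N$, cut $[i-1,i]$ into windows $J=[y,y+\lambda]$ of length $\lambda=1/(8i)$. For a large $C_0$, the assumption on $n$ ensures that $\Delta/\lambda^2\le1/2$ and that $\Delta/\lambda^2$ satisfies (3.1).

For each path, let $\tau$ be the first observation time at which it lies in $J$. Retain the path if $\tau\le1-\lambda^2$. The number $N_J$ of retained paths is binomial with parameters $N$ and, say, $\pi_J$.

Given the set of retained indices, the processes $(X_{\tau+\lambda^2t}-y)/\lambda$, $t\in[0,1]$, are i.i.d. diffusions started in $[0,1]$ and observed with step $\Delta/\lambda^2$. Their coefficients are $a(y+\lambda\,\cdot)$ and $\lambda b(y+\lambda\,\cdot)$. This pair lies in $\Theta_\beta(\mathbb R)$, because $\lambda(1+y)\le1$.

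Apply the estimator of Section 3 to these processes, using zero if $N_J\le1$. Undoing the scaling defines $\widehat b_{\mathbb R}$ on $J$. We have $\mathbb E(N_J\vee1)^{-1}\le2/(N\pi_J)$. The preceding proof and Jensen's inequality give
$$\mathbb E\int_J(\widehat b_{\mathbb R}-b)^2\le C\lambda^{-1}\,\mathbb E\varrho_\beta(N_J\vee1,\Delta/\lambda^2)\le C\lambda^{-5}\pi_J^{-2\beta/(2\beta+1)}\varrho_\beta(N,\Delta).\tag{D.1}$$

*Step 2: comparing $f$ with $\pi_J$.* Let $\tau_y$ be the hitting time of $y$, and $\Psi(t)=\mathbb P(\tau_y\le t)$. Apply the strong Markov property at $\tau_y$, and Lemma 2.2 to the rescaled coefficients. This gives
$$\sup_Jf\le C\lambda^{-1}\Psi(1),\qquad\pi_J\ge c\,\Psi(1-2\lambda^2).\tag{D.2}$$
For the second bound we use that $[\tau_y+\lambda^2/2,\tau_y+\lambda^2]$ contains an observation time.

We next compare the two values of $\Psi$. The time $\tau_y$ is distributed as a sum of $y/\lambda\le1/(8\lambda^2)$ independent passage times $T_l\in[0,\infty]$, from $(l-1)\lambda$ to $l\lambda$. After rescaling, Lemma 2.2(ii) gives $\mathbb P(T_l\le\lambda^2)\ge c$. If the sum lies in $(1-2\lambda^2,1]$, then some $T_l$ is at least $4\lambda^2$. By independence,
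$$\Psi(1)-\Psi(1-2\lambda^2)\le\sum_l\mathbb P\Big(\sum_{l'\ne l}T_{l'}\le1-4\lambda^2\Big)\le\sum_l\frac{\Psi(1-3\lambda^2)}{\mathbb P(T_l\le\lambda^2)}\le C\lambda^{-2}\Psi(1-2\lambda^2).$$
With (D.2), this gives $\sup_Jf\le C\lambda^{-3}\pi_J$.

*Step 3: summation.* By (D.1), the window $J$ contributes at most $C\lambda^{-8}\pi_J^{1/(2\beta+1)}\varrho_\beta(N,\Delta)$ to the risk. Lemma 2.2(iii) gives $\pi_J\le2e^{-c(i-1)^2}$. The total is therefore at most
$$C\varrho_\beta(N,\Delta)\sum_{i\ge1}i^9e^{-c(i-1)^2}\le C\varrho_\beta(N,\Delta).\qquad\square$$

**Proof of Theorem 4.3.** Let $\sigma_*=(\sigma_0+\sigma_1)/2$. Choose an interval of length $1/4$ in $[0,1]$ at distance at least $1/4$ from $x_0$. Cut it into $K$ cells of length $h=1/(4K)$, with left endpoints $x_1,\dots,x_K$. Put $\Phi_k=\Phi((\cdot-x_k)/h)$, with $\Phi$ as in Appendix C, and let $\epsilon>0$ be a small constant.

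We build two families indexed by $\mathbf e\in\{0,1\}^K$. In each, the drift on cell $k$ depends only on $e_k$, and its two versions are at squared distance at least $c\epsilon^2h^{2\beta+1}$. Suppose that the laws of the data at neighbouring vertices have Kullback–Leibler divergence at most 1. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then bounds the maximal risk below by $cK\epsilon^2h^{2\beta+1}\ge cK^{-2\beta}$.

*First term.* Take $\sigma=\sigma_*$ and $b_{\mathbf e}=\epsilon h^\beta\sum_ke_k\Phi_k$. These pairs lie in $\Theta_\beta(\mathbb R)$ for small $\epsilon$. By Girsanov's theorem and $f\le C$, the divergence between neighbours is at most $CN\epsilon^2h^{2\beta+1}$. Choose $K=\lceil N^{1/(2\beta+1)}\rceil$.

*Second term.* Define
$$\frac1{a_{\mathbf e}}=\frac2{\sigma_*^2}+\Big(\epsilon h^{\beta+2}\sum_ke_k\Phi_k\Big)',\qquad b_{\mathbf e}=a_{\mathbf e}'.$$
Then $\|a_{\mathbf e}-\sigma_*^2/2\|_\infty\le C\epsilon$, and $\|a_{\mathbf e}^{(r)}\|_\infty\le C_r\epsilon h^{\beta+1-r}$ for $r\ge1$. For small $\epsilon$, these pairs lie in $\Theta_\beta(\mathbb R)$, and $\sqrt{2a_{\mathbf e}}$ stays in a fixed ball of $C_b^{\beta+1}$. On cell $k$ we have $b_{\mathbf e}=-e_k\epsilon h^{\beta+2}a_{\mathbf e}^2\Phi_k''$, which gives the required separation.

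Put $\ell=\sigma_*\sqrt\Delta$. The process $X_{\Delta t}/\ell$ has generator $(gv')'$ with $g=a_{\mathbf e}(\ell\,\cdot)/\sigma_*^2$, and it is observed at times $1,\dots,n$. For neighbours that differ in coordinate $k$, Lemma A.3 applies with $d\ge c$ and
$$\varsigma=\pm\sigma_*^2\ell^{-1}\epsilon h^{\beta+2}\Phi_k(\ell\,\cdot),\qquad\int\varsigma^2\le C\epsilon^2h^{2\beta+5}n^{3/2}.$$
For $N$ paths, the divergence is thus at most $C\epsilon^2Nn^2h^{2\beta+5}$. The choice $K=\lceil(Nn^2)^{1/(2\beta+5)}\rceil$ gives the lower bound $c(Nn^2)^{-2\beta/(2\beta+5)}$.

The larger of the two lower bounds is at least $c\,\varrho_\beta(N,\Delta)$. □
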